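# Program Size in Synthesis: Lower and Upper Bounds for the Maximum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saturation-based synthesis returns programs that are terms, built from theory symbols and if-then-else. We ask how small such a term can be for the standard benchmark, the maximum of $n$ integers, when subterms cannot be shared. The familiar solutions have quadratic size. We prove that every solution in linear integer arithmetic contains $\Omega(n^{3/2})$ comparisons, however deeply its conditions are nested, and $n^{2-o(1)}$ if the nesting depth is $o(\log n)$. Every solution over $+$ and $\cdot$, without division, has size $n\cdot 2^{\Omega(\sqrt{\log n})}$. If multiplication, division and remainder of arbitrary terms are all computable, size $O(n\log n)$ suffices. The bounds for linear arithmetic also hold for randomized programs, and there logarithmic nesting depth does give size $O(n^{1.9994})$. The exact exponent for linear arithmetic remains open.

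## 1 Introduction

Deductive synthesis reads a program off a proof of its specification. In the framework of Hozzová, Kovács, Norman and Voronkov [9], the program is a term over a chosen set of *computable* symbols, extended with if-then-else. The language has no assignments, so a value that is needed twice is written twice. The authors of [9] point out that such terms can grow large, and arrange their saturation loop to avoid carrying them. Their one scaling experiment uses the specification

$$\forall x_1,\dots,x_n\in\mathbb Z.\ \exists y\in\mathbb Z.\ \Big(\bigwedge_{i} y\ge x_i\ \land\ \bigvee_{i} y\simeq x_i\Big).\tag{1}$$

In this paper we ask how large the *answer* to (1) has to be. Does it have a program of near-linear size, and does this depend on which symbols are computable?

With shared subterms, size $O(n)$ is enough. Without sharing, the familiar programs have $n^2$ variable occurrences. A quadratic lower bound is easy when conditions only compare linear expressions free of if-then-else, since each pair of inputs then needs its own comparison. In general, however, one comparison between two conditional terms can serve quadratically many pairs. We know of no earlier superlinear bound for this case.

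**The method in brief.** We repeatedly lower randomly chosen inputs and keep the others nearly equal. A comparison stays *live* if it can still be tied when the remaining inputs coincide. To have many independent ways of being tied, a comparison must contain many live comparisons that select its arguments. Hence the typical live comparison has few, and is easily destroyed. The program therefore shrinks faster than the number of remaining inputs. This scheme goes back to Subbotovskaya's work on Boolean formulas [17]. The new ingredients are the algebraic measures that make it work for nested arithmetic terms.

**Contributions.** All results concern terms without sharing. Proofs are in Appendix A.

- In linear integer arithmetic, including division and remainder by numerals, every program for (1) has $\Omega(n^{3/2})$ comparisons. At nesting depth $o(\log n)$ it has $n^{2-o(1)}$. Both bounds hold for randomized programs (Section 5.1).
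- With arbitrary multiplication but no division, every program for (1) has size $n\cdot2^{\Omega(\sqrt{\log n})}$ (Section 5.2).
- Without arithmetic, and if only continuous terms are compared, the optimal number of variable occurrences is exactly $n^2$ (Section 5.3).
- With multiplication, division and remainder of arbitrary terms, (1) has a program of size $O(n\log n)$ that uses no conditions at all (Section 6.1).
- Randomized programs in linear arithmetic achieve size $O(n^{1.9994})$ at nesting depth $O(\log n)$ (Section 6.2).

Thus size $n(\log n)^{O(1)}$ is attainable with full integer division, and unattainable in both linear and polynomial arithmetic.

## 2 Preliminaries

### 2.1 Programs and Their Size

*Terms* and *conditions* over $x_1,\dots,x_n$, with $n\geq 2$, are given by

$$t::=x_i\mid c\mid t+t\mid t\cdot t\mid t\ \mathrm{div}\ t\mid t\bmod t\mid \mathrm{ite}(F,t,t),\qquad F::=t<t\mid t\simeq t\mid\lnot F\mid F\circ F .$$

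Here $c$ is an integer numeral, $\circ$ is any binary connective, and $\mathrm{ite}(F,s,t)$ stands for "if $F$ then $s$ else $t$". For a positive divisor, div rounds down and mod is nonnegative. Subtraction and the relations $>,\le,\ge$ are abbreviations that duplicate nothing.

A *program* is a term. Its *size* is its number of symbols, with each numeral counted once. A *test* is an occurrence of an atom $s<t$ or $s\simeq t$. The *level* of a test is the number of other tests that contain it. A program has *nesting depth* at most $d$ if all levels are below $d$. Placing ite inside the branches of another ite does not increase the nesting depth.

### 2.2 Classes of Programs

We consider three choices of computable symbols. A program is

- *linear* if each product has a numeral as a factor and each divisor is a positive numeral;
- *polynomial* if it contains neither div nor mod;
- an *order program* if its terms are built from variables and ite alone.

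A program *computes the maximum* if it returns $\max_i x_i$ on all of $\mathbb Z^n$. A *randomized program* is a probability distribution on finitely many programs. It computes the maximum if it returns $\max_i x_i$ with probability at least $3/4$ on each input. A bound on its size, tests or depth applies to every program in its support.

## 3 Illustrative Example

We first recall the two familiar solutions of (1).

**Example 1.** The *decision list* is defined by $\max_1(x_1):=x_1$ and

$$\max\nolimits_n(x_1,\dots,x_n):=\mathrm{ite}\Big(\bigwedge_{j>1}x_1\ge x_j,\ x_1,\ \max\nolimits_{n-1}(x_2,\dots,x_n)\Big).$$

It has nesting depth 1 and $n+2\binom n2=n^2$ variable occurrences. For $n$ a power of two, the *tournament* is $\mathrm{ite}(s<t,t,s)$, where $s$ and $t$ are tournaments for the two halves of the input. Doubling $n$ quadruples its variable occurrences, so it too has $n^2$.

One might expect that each pair of inputs costs two occurrences in any program. The next program nearly violates this.

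**Example 2.** On eight inputs $a,b,c_1,c_2,p_1,\dots,p_4$, let

$$s:=\mathrm{ite}\Big(\bigwedge_{j=1}^4 a>p_j,\ a,\ \mathrm{ite}\Big(\bigwedge_{j=1}^4 b>p_j,\ b,\ c_1\Big)\Big),$$

$$\Gamma:=\mathrm{ite}\big(s>\max\nolimits_2(c_1,c_2),\ \max\nolimits_2(a,b),\ \max\nolimits_6(c_1,c_2,p_1,\dots,p_4)\big).$$

The program $\Gamma$ has $19+4+4+36=63<8^2$ variable occurrences. The tests inside $s$ serve two purposes: they compare $a$ and $b$ with the $p_j$, and they usually select the larger of $a$ and $b$ when it matters.

Suppose the inputs are distinct. If $a$ is largest, the outer test is true. If some $c_i$ or $p_j$ is largest, it is false. If $b$ is largest, it is true unless $\max(c_1,c_2)>a>\max_j p_j$. So $\Gamma$ is wrong on exactly a fraction $\frac18\cdot\frac27\cdot\frac15=\frac1{140}$ of all orderings.

A general lower bound has to allow for this reuse of tests. Section 6.2 turns the reuse into a polynomial saving for randomized programs.

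## 4 Restricting Programs

Throughout this section we fix finitely many programs, each of them linear or polynomial.

### 4.1 Programs on Large Inputs

Given an assignment $\beta$ of truth values to the tests, each term $t$ denotes a polynomial $t^\beta\in\mathbb Q[x_1,\dots,x_n]$. We resolve each ite according to $\beta$. In a linear program we also set

$$(u\ \mathrm{div}\ c)^\beta:=(u^\beta-\rho)/c,\qquad (u\bmod c)^\beta:=\rho,\qquad\text{where }\rho:=u^\beta(0)\bmod c .$$

Let $\mathcal P$ be the finite set of all nonzero polynomials of the following forms:

- $(s-t)^\beta$, for a test with sides $s,t$;
- $P^\beta-x_i$, for one of the programs $P$;
- $x_i-x_j$.

We write $\bar f$ for the homogeneous part of highest degree of $f\neq0$. A point $a\in\mathbb R^n$ is *generic* if $\bar f(a)\ne0$ for all $f\in\mathcal P$.

The *limit run* at a generic point $a$ assigns truth values to the tests from the inside out. A test with sides $s,t$ and polynomial $f=(s-t)^\beta$ is evaluated as though $s-t$ had the sign of $\bar f(a)$, or sign zero if $f=0$. We write $t[a]$ for the resulting polynomial of a term $t$.

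**Lemma 1 [Limit Runs].** *Let $a\in\mathbb Q^n$ be generic, with largest coordinate $a_i$. There is a positive integer $D$ such that, for all sufficiently large multiples $N$ of $D$, each program $P$ is correct on the integer input $Na$ if and only if $P[a]=x_i$.*

### 4.2 Cells and Live Tests

For $S\subseteq\{1,\dots,n\}$ with $|S|\ge2$, let $\Delta_S$ be the subspace of $\mathbb R^n$ on which the coordinates in $S$ are equal. "Vanishes on $\Delta_S$" always means "vanishes identically on $\Delta_S$".

**Definition 1 (Cell).** A *cell* is a pair $(S,X)$, where $X$ is an open ball with centre in $\Delta_S$ such that:

1. on $X$, every coordinate in $S$ exceeds every coordinate outside $S$;
2. for each $f\in\mathcal P$, either $\bar f$ vanishes on $\Delta_S$ or $\bar f$ has no zero in $X$.

Each $i\in S$ is the largest coordinate of some generic rational point of $X$.

**Lemma 2 [Refinement].** *A cell $(S,X)$ exists for every $S$ with $|S|\ge 2$. For every cell $(S,X)$ and every $S'\subseteq S$ with $|S'|\ge2$, there is a cell $(S',X')$ with $X'\subseteq X$.*

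We fix one such *refinement* for each cell and each $S'$. In a cell $(S,X)$, put $V(t):=\{t[a]: a\in X\text{ generic}\}$. For a test $g$ with sides $s,t$, put $V(g):=V(s-t)$.

**Definition 2 (Live test).** A test $g$ is *live* in $(S,X)$ if $\bar f$ vanishes on $\Delta_S$ for some nonzero $f\in V(g)$.

For a term or condition $E$, let $c(E)$ be the number of outermost live tests in $E$. The *children* of a test $g$ with sides $s,t$ are the outermost live tests in $s$ and $t$. Their number is $c_g:=c(s)+c(t)$. Each live test is a child of at most one live test.

**Lemma 3 [Live Tests].** *A test that is live in a refinement is live in the original cell. If $c(E)=0$, then $E$ has the same polynomial, or the same truth value, at all generic points of the cell.*

## 5 Lower Bounds

### 5.1 Linear Programs

A linear form vanishes on $\Delta_S$ exactly when it involves only variables in $S$ and its coefficients sum to zero. For a test $g$ of a linear program, let $W_g$ be the span of those $\bar f$, with $0\neq f\in V(g)$, that vanish on $\Delta_S$. The *rank* of $g$ is $r_g:=\dim W_g$. It is positive exactly when $g$ is live.

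**Lemma 4 [Rank].** *Let $g$ be a live test of a linear program in a cell $(S,X)$.*

1. *We have $r_g\le c_g+1$.*
2. *If $|S|\ge3$, no refinement to a set $S\setminus\{i\}$ increases $r_g$, and at least $r_g+1$ of them decrease it.*

By the first part, live tests have average rank at most 2. By the second, the total rank then falls at least $3/2$ times as fast, in relative terms, as $|S|$. Weighting tests by their level gives a trade-off with the nesting depth.

**Theorem 5 [Linear Programs].** *Suppose a linear program, possibly randomized, computes the maximum of $n$ integers with at most $T$ tests and nesting depth at most $d$. Then, for every $\theta\in(0,1]$,*

$$T\ \ge\ \tfrac14\,\theta^{\,d-1}\,(n/2)^{1+\frac1{1+\theta}} .$$

The theorem counts only tests, so all arithmetic between them is free.

**Corollary 6.** *Such a program has $\Omega(n^{3/2})$ tests. It has $n^{2-o(1)}$ tests if $d=o(\log n)$, and $\Omega(n^2)$ tests if $d=1$.*

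*Remark 1.* The calculus of [9] takes its conditions from clause bodies. If the input clauses contain no ite, it can enter a clause body only through the rules that add a disequality between two answer terms. Derivations without these rules yield nesting depth 1. The program terms of [5] have nesting depth at most 1 by definition. Among linear programs of that depth, the decision list is optimal up to a constant factor.

### 5.2 Polynomial Programs

With multiplication, a test without children can be tied in many ways. An example is $\prod_{i<j}(x_i-x_j)<0$. We therefore replace dimension by a number of algebra generators, and keep track of degrees as well. Let $\ell_i(t)$ be the number of occurrences of $x_i$ in the term $t$ that lie outside the tests of $t$.

**Lemma 7 [Generators].** *In any cell, for each term $t$ of a polynomial program there are polynomials $f_1,\dots,f_k$, with $k\le6c(t)+1$, such that $V(t)\subseteq\mathbb Q[f_1,\dots,f_k]$ and $\sum_j\deg_{x_i}f_j\le2\ell_i(t)$ for all $i$.*

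In the next two lemmas, $S'$ is a uniformly random subset of $S$ of a fixed size $p|S|\ge2$.

**Lemma 8 [Vanishing].** *A nonzero polynomial $h$ vanishes on $\Delta_{S'}$ with probability at most $p^2\sum_{i\in S}\deg_{x_i}h$.*

For a test $g$ with sides $s,t$, put $k_g:=6c_g+1$ and $\lambda_g:=\sum_{i\in S}\ell_i(s-t)$.

**Lemma 9 [Survival].** *A test $g$ of a polynomial program is live in the refinement of $(S,X)$ to $S'$ with probability at most*

$$\min\{\,1,\ \lambda_g^2p^2,\ k_gp+2\lambda_gp^2\,\}.$$

For a single value of $p$, this need not make the number of live tests fall faster than $|S|$. However, each test resists only a limited range of values of $p$, so we choose $p$ at random.

**Theorem 10 [Polynomial Programs].** *Every polynomial program that computes the maximum of $n$ integers has size at least $n\cdot2^{\Omega(\sqrt{\log n})}$.*

### 5.3 Programs that Compare Continuous Terms

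An order program can also be evaluated on $\mathbb R^n$. We call it *continuous* if both sides of every test define continuous functions on $\mathbb R^n$. This class contains both programs of Example 1, all their compositions, and all order programs of nesting depth 1. The term $s$ of Example 2 is not continuous.

**Theorem 11 [Continuous Programs].** *The least number of variable occurrences in a continuous order program that computes the maximum of $n$ integers is exactly $n^2$.*

## 6 Smaller Programs

### 6.1 Programs with Division

The tournament is quadratic because it uses each argument twice. Division allows us to use each argument once, given a bound $B$ on both. Define the following abbreviations, in which powers stand for repeated products:

$$K:=8B,\qquad Q:=K^{14},\qquad y:=\big(((K-1)a-Kb)\bmod K^3\big)+K^4,$$

$$w:=Q^3\ \mathrm{div}\ (Q-y),\qquad m(a,b,B):=B-\Big(\big((w+4BK^3+2BK^4)\bmod K^5\big)\ \mathrm{div}\ (2K^4)\Big).$$

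The term $m(a,b,B)$ contains $a$ and $b$ once each, and $B$ a constant number of times. The remainder in $y$ records which argument is larger. The division in $w$ squares $y$ without copying it, by a device due to Bshouty (see [12]). The maximum is then read off one digit of the square.

**Lemma 12 [Maximum without Copying].** *For integers with $|a|,|b|<B$, all divisors in $m(a,b,B)$ are positive and $m(a,b,B)=\max(a,b)$.*

**Theorem 13 [Division].** *The maximum of $n$ integers is computed by a term of size $O(n\log n)$ over $+$, $\cdot$, div and mod, without ite.*

### 6.2 Randomized Programs

Composing Example 2 with itself multiplies both its saving and its loss of success probability. The saving is the larger of the two.

**Theorem 14 [Randomization].** *For every $\tau\ge1$ there is a randomized linear program of size $O(\tau^2n^{1.9994})$ and nesting depth $O(\log n)$ that returns the maximum of each input in $\mathbb Z^n$ with probability at least $1-e^{-\tau}$.*

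Together with Corollary 6, this shows that logarithmic nesting depth is necessary and sufficient for randomized linear programs to reach size $n^{2-\Omega(1)}$. It also shows that a quadratic lower bound for exact linear programs cannot come from an argument that, like ours, tolerates a constant error probability.

## 7 Related Work

The maximum is a common benchmark in syntax-guided synthesis [2] and in deductive synthesis [4,8,9]. Reynolds et al. [15] assemble decision lists from quantifier instances. Hajdu et al. [5] give a refinement of the calculus of [9] that is complete for realizable specifications. These works are about finding a program, whereas our lower bounds apply to every program in the stated languages. They concern the size of the output and do not explain the running times reported in [9]. Akshay et al. [1] study the size of Skolem functions for Presburger specifications as circuits, where sharing is free.

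Decision tree complexity counts the tests on one execution. There, $n-1$ tests are necessary for the maximum [14], while randomized trees with polynomial tests need only polylogarithmically many [11,18]. Safran et al. [16] study the size of neural networks for the maximum, again with sharing.

The closest techniques come from formula complexity. Our restriction scheme, and the passage from a shrinkage rate of $3/2$ to a size bound, follow Subbotovskaya [17]. Håstad [6] raised that rate to 2 for de Morgan formulas. These results do not transfer directly: the Boolean maximum is a disjunction of linear size, and our conditions may use any connective. Lemma 7 adapts the parameter counting of Nechiporuk [13] and Kalorkoti [10]. The degree inequality inside Lemma 8 is a classical fact about highest weights of $\mathfrak{sl}_2$ [7, §7], which we reprove. The power of integer division in straight-line programs is well known [3,12]. Lemma 12 applies it to avoid copying.

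## 8 Conclusions

Whether the maximum has a near-linear program without sharing depends on the computable symbols. It has one with full integer division, and has none in linear or polynomial arithmetic. For order programs that compare only continuous terms, the decision list is exactly optimal.

We have not determined the optimal size in general. For linear programs it lies between $\Omega(n^{3/2})$ and $O(n^2)$, and for polynomial programs the gap is wider. Our lower bounds do not cover a primitive absolute value, or programs that combine nonlinear multiplication with division by numerals.

## A Proofs

### A.1 Restrictions

**Proof of Lemma 1.** Let $D_0$ be the product of all divisors occurring in the programs, with multiplicity, and let $D_t$ be the product of those occurring in a term $t$. By induction, $t^\beta$ has an integer constant term and $D_t\,t^\beta$ has integer coefficients.

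Suppose all inputs are multiples of $D_0$. In a subterm $u\ \mathrm{div}\ c$ or $u\bmod c$, the linear part of $u^\beta$ evaluates to a multiple of $D_0/D_u$, and hence of $c$. By induction, every term $t$ therefore has the value of $t^\beta$, where $\beta$ records the actual outcomes of the tests.

Choose $D$ such that all coordinates of $Da$ are multiples of $D_0$. For $f\in\mathcal P$ and large $N$, the value $f(Na)$ is nonzero and has the sign of $\bar f(a)$. So the run on $Na$ agrees with the limit run. Finally, $P[a]-x_i$ is either zero or belongs to $\mathcal P$, and in the latter case it is nonzero at $Na$. ∎

**Proof of Lemma 2.** Consider the points of $\Delta_{S'}\cap X$ at which the coordinates in $S'$ exceed all others. They form an open subset of $\Delta_{S'}$. It is nonempty, since we may slightly raise the $S'$-coordinates of the centre of $X$. Choose a point of this set outside the zeros of the finitely many $\bar f$ that do not vanish on $\Delta_{S'}$, and let $X'$ be a small ball around it. The first claim follows in the same way, with $\mathbb R^n$ in place of $X$. ∎

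**Proof of Lemma 3.** The first claim follows from $X'\subseteq X$ and $\Delta_S\subseteq\Delta_{S'}$.

For the second we use induction on $E$. Only the case of a test needs an argument. By induction, its two sides have a fixed difference $f$. If $f=0$, the outcome is fixed. Otherwise $\bar f$ does not vanish on $\Delta_S$, because the test is not live. So $\bar f$ has no zero in the ball $X$ and has constant sign there. ∎

### A.2 Linear Programs

**Proof of Lemma 4.** For a term $t$, let $\delta(t)$ be the dimension of the affine hull of the linear parts of the polynomials in $V(t)$. We show $\delta(t)\le c(t)$ by induction.

- Variables and numerals have $\delta=0$.
- Multiplication, div and mod by a numeral multiply the linear part by a fixed scalar, and $\delta(u+v)\le\delta(u)+\delta(v)$.
- Let $t=\mathrm{ite}(F,u,v)$. If $c(F)=0$, then $V(t)$ equals $V(u)$ or $V(v)$ by Lemma 3. Otherwise $V(t)\subseteq V(u)\cup V(v)$, so $\delta(t)\le\delta(u)+\delta(v)+1\le c(t)$.

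The linear parts of the polynomials in $V(g)$ thus span a space of dimension at most $c_g+1$. This space contains $W_g$, which proves the first part.

Let $U\subseteq S$ be the set of indices that have a nonzero coefficient in some form of $W_g$. The coefficients of each such form sum to zero, so $|U|\ge r_g+1$. After refining to $S\setminus\{i\}$, the new space consists of forms of $W_g$ in which $x_i$ has coefficient zero. For $i\in U$ this is a proper subspace. ∎

**Proof of Theorem 5.** Apply Section 4 to all programs in the support, so that the cells do not depend on which program is drawn. Give a test $g$ of level $j$ the weight $w_g:=\theta^{-j}$. For one program and one cell, put

$$\Psi:=\sum_{g\text{ live}}w_gr_g,\qquad Z:=\sum_{g\text{ live}}w_g .$$

If $h$ is a child of $g$, then $w_g\le\theta w_h$. Each live test has at most one live parent, so Lemma 4(1) gives

$$\Psi-Z\le\sum_{g\text{ live}}w_gc_g\le\theta Z .$$

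Hence $\Psi\le(1+\theta)Z$. In particular, $\Psi\le2\theta^{1-d}T$ in every cell.

Let $\alpha:=1+1/(1+\theta)$, and suppose $|S|=m\ge3$. Remove a uniformly random element of $S$. By Lemmas 3 and 4(2), the expected decrease of $\Psi$ is at least $(\Psi+Z)/m\ge\alpha\Psi/m$.

Start with $S=\{1,\dots,n\}$ and continue until $|S|=2$. Since $1-\alpha/m\le(1-1/m)^\alpha$, the final value satisfies

$$\mathbb E[\Psi]\le2\theta^{1-d}T\prod_{m=3}^n(1-1/m)^\alpha=2\theta^{1-d}T\,(2/n)^\alpha .\tag{2}$$

In each final cell $(\{i,j\},X)$, fix generic rational points $a,a'\in X$ whose largest coordinates have indices $i$ and $j$, respectively. Choose one $N$ for which Lemma 1 applies to all these finitely many points. Run the program on $Na$ or $Na'$, chosen uniformly. This random input is independent of the program, so the error probability is at most $1/4$.

If no test is live in the final cell, then $P[a]=P[a']$ by Lemma 3. By Lemma 1, $P$ is then wrong on at least one of the two inputs. So with probability at least $1/2$, over the program and the cells, some test is live and $\Psi\ge1$. The right side of (2) is therefore at least $1/2$, which is the claimed bound. ∎

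**Proof of Corollary 6.** For the first claim take $\theta=1$. If $d=o(\log n)$, then $\theta^{d-1}=n^{-o(1)}$ for each fixed $\theta$, and $\theta$ may be arbitrarily small. If $d=1$, let $\theta$ tend to 0. ∎

### A.3 Polynomial Programs

**Proof of Lemma 7.** We let the zero polynomial have degree 0. If $c(t)=0$, then $V(t)=\{f\}$ by Lemma 3, and $\deg_{x_i}f\le\ell_i(t)$.

For $c(t)\ge1$ we prove a stronger statement by induction. There is a list $A,B,h_1,\dots,h_r$ of polynomials, with $r\le6c(t)-4$, that satisfies the degree bound and

$$V(t)\subseteq A\cdot\mathbb Q[h_1,\dots,h_r]+B .$$

There are three cases.

1. Let $t=\mathrm{ite}(F,u,v)$ with $c(F)=0$. Then $V(t)$ is the set of one branch, and we use the list of that branch. If the branch has no live test and has polynomial $f$, we use $A=0$, $B=f$ and $r=0$.
2. Let $t=u+v$ or $t=u\cdot v$, where one argument has no live test and has polynomial $f$. In the list of the other argument, replace $(A,B)$ by $(A,B+f)$ or $(Af,Bf)$, respectively. The sum of the degrees in $x_i$ grows by at most $2\deg_{x_i}f$.
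3. Otherwise, put $A=1$ and $B=0$, and let the $h_j$ be all the generators for the two arguments or branches $u,v$. For a sum or product, both arguments contain live tests, so $r\le(6c(u)-2)+(6c(v)-2)=6c(t)-4$. For an ite we have $c(t)\ge c(u)+c(v)+1$, so $r\le(6c(u)+1)+(6c(v)+1)\le6c(t)-4$. ∎

**Proof of Lemma 8.** Substitute $x_i=z+y_i$ for all $i\in S$, and call the resulting polynomial $H$. Let $\operatorname{ord}_S h$ be the least total degree in the $y_i$ of a monomial of $H$. Then $h$ vanishes on $\Delta_S$ exactly when $\operatorname{ord}_Sh\ge1$. Moreover, $\operatorname{ord}_Sh\le\sum_{i\in S}\deg_{x_i}h$.

Put $e:=\operatorname{ord}_Sh$. Let $q$ be the part of $H$ of degree $e$ in the $y_i$, and put $e_i:=\deg_{y_i}q$ and $\sigma:=\sum_ie_i$. We claim that

$$\sigma\ge2e.\tag{3}$$

Consider the operators

$$E:=\sum_i\partial_{y_i},\qquad R:=\sum_i\big(y_i^2\partial_{y_i}-e_iy_i\big).$$

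We have $EH=\partial_zH$, and comparing the parts of degree $e-1$ gives $Eq=0$. The operator $R$ raises the total degree in the $y_i$ by one and preserves the bounds $\deg_{y_i}\le e_i$. So there is a least $j\ge1$ with $R^jq=0$. On polynomials homogeneous of degree $b$ in the $y_i$, the commutator $ER-RE$ is multiplication by $2b-\sigma$. Therefore

$$0=ER^jq=j\,(2e-\sigma+j-1)\,R^{j-1}q .$$

Hence $\sigma=2e+j-1$, which proves (3).

Now let $m:=|S|\ge3$ and $i\in S$. Replacing $x_i$ by $z+y_i$ is an invertible change of variables. So $\operatorname{ord}_{S\setminus\{i\}}h$ is the least degree, in the $y_j$ with $j\ne i$, of a monomial of $H$. A monomial of $q$ that has degree $e_i$ in $y_i$ shows that this is at most $e-e_i$.

By (3), removing a uniformly random element of $S$ multiplies the order by at most $1-2/m$ in expectation. Repeating this down to size $m'=pm$ gives

$$\mathbb E[\operatorname{ord}_{S'}h]\le\frac{m'(m'-1)}{m(m-1)}\,e\le p^2e .$$

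The lemma follows by Markov's inequality. ∎

**Proof of Lemma 9.** Let $s,t$ be the sides of $g$. The polynomials in $V(g)$ involve only variables $x_i$ with $\ell_i(s-t)>0$, and at most $\lambda_g$ of these indices lie in $S$. A nonzero polynomial that vanishes on $\Delta_{S'}$ involves at least two variables from $S'$. This gives the bound $\lambda_g^2p^2$.

For the last bound, apply Lemma 7 to $s-t$. Among the generators, choose a maximal subfamily $f_1,\dots,f_r$ whose gradients are linearly independent over $\mathbb Q(x_1,\dots,x_n)$. Then $r\le k_g$. If $r=0$, all polynomials in $V(g)$ are constant and $g$ is not live. So assume $r\ge1$.

For an $r$-element set $I$ of indices, let $M_I$ be the corresponding minor of the Jacobian matrix of $f_1,\dots,f_r$. Let $\mu$ be the largest total degree of a nonzero minor, and let $M_I^*$ be the part of $M_I$ of degree $\mu$. Fix $I$ with $M_I^*\ne0$. By Lemma 7, $\deg_{x_i}M_I^*\le2\ell_i(s-t)$ for all $i$.

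Let $f\in V(g)$ be nonconstant. By the chain rule, its gradient lies in the span of the gradients of $f_1,\dots,f_r$. So for $j\notin I$, the minor of $(f,f_1,\dots,f_r)$ on the columns $I\cup\{j\}$ is zero. Expanding this minor along the row of $f$ and taking the part of degree $\mu+\deg f-1$ gives

$$M_I^*\,\partial_j\bar f=\sum_{i\in I}\pm M^*_{(I\setminus\{i\})\cup\{j\}}\,\partial_i\bar f.\tag{4}$$

Suppose that $S'\cap I=\emptyset$ and $e:=\operatorname{ord}_{S'}\bar f\ge1$. The order is additive on products, and we give the zero polynomial order $\infty$. Differentiation by a variable outside $S'$ does not lower the order, so the right side of (4) has order at least $e$. For some $j\in S'$, the polynomial $\partial_j\bar f$ has order exactly $e-1$. Hence $\operatorname{ord}_{S'}M_I^*\ge1$.

Consequently, $g$ can be live in the refinement only if $S'$ meets $I$ or $M_I^*$ vanishes on $\Delta_{S'}$. The first event has probability at most $k_gp$. The second has probability at most $2\lambda_gp^2$ by Lemma 8. ∎

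**Proof of Theorem 10.** Let $P$ compute the maximum. In a cell $(S,X)$, let $G$ be the number of live tests. Let $\Lambda:=\sum_g\lambda_g$, summed over all tests. This is the number of occurrences of variables from $S$ inside tests.

By Lemma 1, $V(P)$ contains $x_i$ for every $i\in S$. These variables are algebraically independent, so Lemma 7 gives $|S|\le6c(P)+1$. Since $|S|\ge2$, every cell satisfies

$$G\ge|S|/7 .\tag{5}$$

Moreover $\sum_{g\text{ live}}c_g\le G$, so $\sum_{g\text{ live}}k_g\le7G$.

Let $m_0$ be the largest power of two not exceeding $n$, and put $J:=\lfloor\sqrt{(\log_2m_0-1)/85}\rfloor$. We may assume $J\ge1$. Start from a cell with $|S|=m_0$ and perform $J$ steps. In each step, choose $u$ uniformly from $\{J+1,\dots,85J\}$, set $p:=2^{-u}$, and refine to a uniformly random subset of size $p|S|$. By the choice of $J$, all these sizes are integers and at least 2.

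Consider one step and one live test, with parameters $k=k_g$ and $\lambda=\lambda_g$. By Lemma 9 and $2p\le2^{-J}$, its survival probability divided by $p$ is at most

$$2^{-J}\lambda+\min\{2^u,\ \lambda^22^{-u},\ k\}.$$

If $k\le2^{-J}\lambda$, the minimum is at most $2^{-J}\lambda$. Otherwise $\lambda<2^Jk$, and we sum the minimum over all integers $u\ge0$.

- The terms with $2^u\le k$ contribute at most $2k$.
- The terms with $2^u\ge2^{2J}k$ contribute at most $2k$.
- There are at most $2J$ other terms, each at most $k$.

The total is at most $6Jk$. The average over the $84J$ possible values of $u$ is therefore at most $k/14$.

Summing over the live tests, and marking the values after the step by primes, we obtain

$$\mathbb E\Big[\frac{G'}{|S'|}\Big]\le\frac12\cdot\frac G{|S|}+2^{1-J}\frac\Lambda{|S|},\qquad \mathbb E\Big[\frac{\Lambda'}{|S'|}\Big]=\frac\Lambda{|S|}.$$

Let $G_0,\Lambda_0$ be the initial values. After $J$ steps, the expectation of $G/|S|$ is at most $2^{-J}(G_0+4\Lambda_0)/m_0$. By (5), $G_0+4\Lambda_0\ge2^Jm_0/7$. The size of $P$ is at least $G_0+\Lambda_0$, and hence at least $2^Jn/56$. ∎

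### A.4 Continuous Programs

**Proof of Theorem 11.** The decision list attains $n^2$, so it remains to prove the lower bound. Let $v(E)$ be the number of variable occurrences in $E$. Let $e_i$ be the $i$-th unit vector, and put $e^{ij}:=2e_i+e_j$ for $i\ne j$.

A term $s$ of an order program returns one of its inputs and commutes with strictly increasing maps of $\mathbb R$. If $s$ is continuous, it also commutes with every nondecreasing map $\varphi$: apply $\varphi+\varepsilon\,\mathrm{id}$ and let $\varepsilon\to0$. In particular,

$$s(e^{ij})=2\iff s(e_i)=1,\qquad s(e^{ij})\ge1\iff s(e_i+e_j)=1 .$$

For continuous $s$, define

$$A(s):=\{i:s(e_i)=1\},\qquad B(s):=\{\{i,j\}: i\neq j,\ \ i,j\notin A(s),\ \ s(e_i+e_j)=1\}.$$

For a condition $F$, let $H(F)$ be the set of pairs $\{i,j\}$ such that $F$ has different values at $e^{ij}$ and $e^{ji}$. We prove two claims by simultaneous induction on the subexpressions of a continuous program:

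- (a) $v(s)\ge|A(s)|^2+2|B(s)|$ for every continuous term $s$;
- (b) $v(F)\ge2|H(F)|$ for every condition $F$.

For (a), each $x_i$ with $i\in A(s)$ occurs in $s$ outside all conditions. Now let $\{i,j\}\subseteq A(s)$ or $\{i,j\}\in B(s)$. Then $s$ returns different variables at $e^{ij}$ and $e^{ji}$. So $\{i,j\}\in H(F)$ for the condition $F$ of some ite of $s$ that lies outside all tests. These conditions are disjoint subexpressions, so (b) gives

$$v(s)\ge|A(s)|+2\binom{|A(s)|}2+2|B(s)| ,$$

which is (a).

For (b), the case of connectives is immediate. Let $F$ be a test with sides $s,t$, and let $\{i,j\}\in H(F)$. If one side were zero at $e_i+e_j$, it would be zero at both $e^{ij}$ and $e^{ji}$. The other side is zero at both points or positive at both, so $F$ would not change. Thus both sides equal 1 at $e_i+e_j$.

Unless $\{i,j\}\in B(s)\cup B(t)$, the pair therefore meets both $A(s)$ and $A(t)$. It cannot meet both in the same single element, for then $s=t$ at both points. So one of its elements lies in $A(s)$ and the other in $A(t)$. By (a),

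$$2|H(F)|\le2|A(s)||A(t)|+2|B(s)|+2|B(t)|\le v(s)+v(t).$$

Finally, an order program $P$ that computes the maximum on $\mathbb Z^n$ also computes it on $\mathbb R^n$. It is then a continuous term with $A(P)=\{1,\dots,n\}$, and (a) gives $v(P)\ge n^2$. ∎

### A.5 Upper Bounds

**Proof of Lemma 12.** Put $z:=(K-1)a-Kb=K(a-b)-a$. Let $\chi:=1$ if $z<0$ and $\chi:=0$ otherwise. Since $|a|<K$, the sign of $z$ is that of $a-b$ whenever $a\ne b$. Hence $\mu:=a-\chi(a-b)$ equals $\max(a,b)$.

We have $|z|<3BK<K^3$, so $y=z+\chi K^3+K^4$ and $0<y<2K^4$. Expanding the square gives

$$y^2\equiv z^2-2\chi aK^3-2\mu K^4\pmod{K^5}.$$

Next, $Q^3=(Q-y)(Q^2+Qy+y^2)+y^3$. Since $K\ge8$, we have $0<y^3<8K^{12}<Q-y$. Therefore $w=Q^2+Qy+y^2\equiv y^2\pmod{K^5}$. It follows that

$$w+4BK^3+2BK^4\equiv L+2(B-\mu)K^4\pmod{K^5},\qquad L:=z^2+(4B-2\chi a)K^3 .$$

Here $0<L<9B^2K^2+6BK^3<K^4$ and $0<2(B-\mu)<K$. So the right side of the congruence is the remainder modulo $K^5$. Its quotient by $2K^4$ is $B-\mu$, and hence $m(a,b,B)=\mu$. ∎

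**Proof of Theorem 13.** Define a term $P_I$ for each nonempty set $I$ of indices. Put $P_{\{i\}}:=x_i$. If $|I|\ge2$, split $I$ into two halves $I',I''$ and put

$$P_I:=m\Big(P_{I'},\ P_{I''},\ 1+\sum_{i\in I}x_i\cdot x_i\Big).$$

The third argument exceeds $|x_i|$ for every $i\in I$. By Lemma 12 and induction, $P_I$ computes $\max_{i\in I}x_i$. Its size is at most the sum of the sizes of $P_{I'}$ and $P_{I''}$ plus $O(|I|)$. This recurrence gives $O(n\log n)$. ∎

**Proof of Theorem 14.** Let $\Gamma_0$ be a single variable. Obtain $\Gamma_{h+1}$ by substituting, for the inputs of $\Gamma$, copies of $\Gamma_h$ on eight disjoint blocks of variables. Then $\Gamma_h$ is an order program with $8^h$ inputs, $63^h$ variable occurrences and nesting depth at most $2h$.

On distinct inputs in uniformly random order, $\Gamma_h$ returns the maximum with probability $q^h$, where $q:=139/140$. To see this, assume it for $h$ and consider $\Gamma_{h+1}$. The copy whose block contains the maximum returns it with probability $q^h$. This event, like the distribution of the input, is invariant under permuting the blocks. Conditional on it, the eight distinct returned values are thus in uniformly random order. By Example 2, $\Gamma$ returns the largest of them with probability $q$.

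Now choose $h$ with $n\le N:=8^h<8n$, and fix a surjection $\kappa:\{1,\dots,N\}\to\{1,\dots,n\}$. The *keys* $N x_{\kappa(j)}+j$, for $1\le j\le N$, are distinct integers. The largest key belongs to a largest input.

Draw a uniformly random permutation $\pi$ of $\{1,\dots,N\}$. In $\Gamma_h$, replace the $j$-th variable by key number $\pi(j)$ wherever it occurs inside a test, and by $x_{\kappa(\pi(j))}$ elsewhere. The resulting linear program always returns one of the inputs. On every input it returns the maximum with probability at least $q^h$.

Take $R:=\lceil\tau q^{-h}\rceil$ independent programs of this kind and combine them with the decision list $\max_R$. The result fails with probability at most $(1-q^h)^R\le e^{-\tau}$. Its nesting depth is at most $2h+1$, and its size is

$$O(R^2\,63^h)=O\big(\tau^2(63/q^2)^h\big).$$

Since $63/q^2<63.91<8^{1.9994}$, this is $O(\tau^2n^{1.9994})$. ∎
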